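# Double-truncated lifespans with missing birthdates: Asymptotic normality of the nonparametric maximum likelihood estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A register of the births and deaths within a fixed period misses some lives and shows others only in part. For this design, maximum likelihood is known to be asymptotically normal if the lifespan is exponential. We drop the parametric model. The lifespan distribution needs no density and no smoothness, only a condition on its support. Its nonparametric maximum likelihood estimator converges at the root-$n$ rate to a Gaussian process, is efficient, and can be bootstrapped without knowledge of the latent sample size. The limit law of the exponential model is recovered from one functional. A special case answers the open question whether the estimator in Laslett's line segment problem converges in distribution when the data are not grouped.

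## 1 Introduction and sampling design

When a panel records only births and deaths, a unit is missed if it dies before the study or lives through all of it. Such data are doubly truncated (see Efron and Petrosian, 1999; Weißbach and Wied, 2022). German enterprise statistics add two kinds of censoring: a young enterprise may outlive the study, and the foundation date of an old one may be unknown. Sieg, Toparkus and Weißbach (2025, Theorem 2) prove asymptotic normality of the maximum likelihood estimator for this design, under uniform births and an exponential lifespan. They name the constant hazard as a point of criticism. Related designs with known birthdates are treated by Mandel (2007) and Scholz and Weißbach (2024).

The closest nonparametric work concerns the line segment problem of Laslett (1982). There, births reach back indefinitely and lives covering the whole study are counted as well. Wijers (1995) proves consistency of the nonparametric maximum likelihood estimator (NPMLE). Van der Laan (1996) obtains efficiency after grouping the data; see van der Laan (1998) for two windows. Gill and Keiding (2010, Section 3) report that it is unknown whether the NPMLE itself converges in distribution. The obstacle is that the chance of seeing a complete lifespan vanishes as the lifespan approaches the study length.

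We prove asymptotic normality, efficiency and bootstrap consistency of the unmodified NPMLE in the design of Sieg et al. (Theorem 2). The result covers every lifespan distribution with support $[0,\infty)$, including those with atoms or a singular part. It reproduces their limit law (Corollary 1). It also answers the question for the line segment problem whenever a lifespan can reach the study length (Corollary 3).

Several tools are borrowed. Comparison with a discrete version of the true distribution is used by Murphy (1994). Limit laws are derived from likelihood equations by Gu and Zhang (1993), and through the efficient influence function by van der Laan (1995) and Huang and Wellner (1995). The sign argument in Appendix B is modelled on the lemma of Marshall (1970). The main new step is the control of the estimator near the study length, in Lemmas 3 and 4.

## 2 Model, assumptions and likelihood

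The study lasts $s$ time units. Births occur during a period of length $G>s$ that ends with the study, and $g:=G-s$. A unit has lifespan $X$ and age $T$ at the start of the study. The latent sample consists of an unknown number $n$ of independent copies of $(X,T)$.

- **(A1)** $X$ has distribution $F$ on $[0,\omega]$ for a known $\omega\in(s,\infty]$, and $\mathbb P(X\ge s)>0$. If $\omega>g$, every nonempty open subinterval of $(0,\omega)$ has positive mass.
- **(A2)** $T$ is uniform on $[-s,g]$.
- **(A3)** $X$ and $T$ are independent.
- **(A4)** The record $(Y,L,R)$ equals $(X,0,0)$ if $T\le0$ and $X\le T+s$. It equals $(T+s,0,1)$ if $T\le 0$ and $X>T+s$, and $(X-T,1,0)$ if $0<T\le X\le T+s$. Other units leave no record.

The choice $\omega=\infty$ imposes no bound, and $[0,\infty]$ is then treated as a compact space. If no lifespan can exceed $g$, that is if $\omega\le g$, only $\mathbb P(X\ge s)>0$ is required.

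Records lie in $D:=[0,s]\times\{(0,0),(0,1),(1,0)\}$. A measure or function on $D$ is written as a triple of measures or functions on $[0,s]$, in this order. All measures and functions are extended by zero outside their domains. The letter $I$ denotes an interval of any type, possibly a point, and $|I|$ is its length.

For a finite signed measure $\mu$ on $[0,\omega]$, with total variation $\|\mu\|$, and for $y\in[0,s]$, define
$$b_\mu(y):=\mu[y,\omega],\quad c_\mu(y):=\mu[y,y+g],\quad \Pi_\mu:=\big((s-y)\mu(dy),\ b_\mu(y)dy,\ c_\mu(y)dy\big).\tag{1}$$
By Fubini's theorem, the integral of $\varphi=(\varphi_1,\varphi_2,\varphi_3)$ is
$$\Pi_\mu\varphi=\int K\varphi\,d\mu,\qquad K\varphi(x):=(s-x)_+\varphi_1(x)+\int_0^x\varphi_2(y)\,dy+\int_{x-g}^x\varphi_3(y)\,dy.\tag{2}$$
The function $\iota:=(1,1,0)/s$ has $K\iota=1$. Hence, for $\mu\ge0$,
$$\Pi_\mu\iota=\|\mu\|,\qquad \Pi_\mu(D)=s\|\mu\|+\int_0^sc_\mu(y)\,dy.\tag{3}$$

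Integration over $T$ shows that a record has the sub-probability law $\Pi_F/G$. A unit is thus observed with probability $\alpha:=\Pi_F(D)/G$. Given their number $M=m$, the records are independent with law
$$\Pi=(A,B,C):=\Pi_{\mu_0},\qquad\mu_0:=F/(G\alpha).$$
We argue conditionally on $M=m$, so that no Poisson approximation is needed. Put $b:=b_{\mu_0}$ and $c:=c_{\mu_0}$. Then $b\ge c\ge\inf c>0$ on $[0,s]$. Indeed, $c\ge\mu_0[s,\omega]$ if $\omega\le g$. Otherwise $c(y)\ge\mu_0(y,y+g)$, which is positive and lower semicontinuous in $y$.

Let $\Pi_m=(A_m,B_m,C_m)$ be the empirical distribution of the records. Almost surely $A_m\{s\}=0$. For $\mu\ge0$ the log-likelihood is
$$\ell_m(\mu):=\int\log\mu\{y\}\,dA_m(y)+\int\log b_\mu\,dB_m+\int\log c_\mu\,dC_m-\Pi_\mu(D).\tag{4}$$
This is the criterion of Sieg et al., with point masses in place of the density. The scale of $\mu$ plays the role of $n$, and profiling it out leaves the conditional likelihood given $M=m$.

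A maximizer exists, because $\ell_m$ is upper semicontinuous under weak convergence and $\ell_m(\mu)\le\log\|\mu\|-s\|\mu\|$. Let $\hat\mu$ be any measurable choice of maximizer. The NPMLE is $\hat F:=\hat\mu/\|\hat\mu\|$. We write $\hat b,\hat c,\hat\Pi$ for the quantities (1) at $\hat\mu$, and $F(t):=F[0,t]$. All proofs also apply if the mass in $[0,s)$ is restricted to the uncensored observations.

## 3 Identification and estimation

**Lemma 1.** *The law $\Pi$ determines $F(t)$ for $t\in[0,s)\cup[g,G)$.*

*Proof.* It determines $\|\mu_0\|=\Pi\iota$. For almost all $y\in[0,s]$ it also determines $\mu_0(y,\omega]=b(y)$ and $\mu_0(y+g,\omega]=b(y)-c(y)$. Right-continuity gives the claim. ∎

Mass can be moved within $(s,g)$, or within $(G,\omega]$, without changing $\Pi$.

Let $\|f\|_v$ be the supremum of $|f|$ plus the total variation $\mathrm{TV}(f)$. For a triple take the maximum over the components, and let $\mathcal V:=\{\varphi:\|\varphi\|_v<\infty\}$. Writing monotone functions as mixtures of indicators of intervals gives, for any finite signed measure $\nu$,
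$$\Big|\int_If\,d\nu\Big|\le\Big\{\inf_I|f|+\mathrm{TV}_I(f)\Big\}\sup_{I'\subset I}|\nu(I')|.\tag{5}$$

Define two signed measures on $[0,s]$ and two functions on $[0,\omega]$ by
$$\begin{gathered}dP:=\frac{dB_m}{\hat b}-dy,\qquad dQ:=\frac{dC_m}{\hat c}-dy,\\ U(x):=P[0,x]+Q[x-g,x],\qquad V(x):=(s-x)_+-U(x).\end{gathered}\tag{6}$$
For a Borel set $E$, the derivative of $\ell_m((1+\epsilon1_E)\hat\mu)$ at $\epsilon=0$ is $A_m(E)-\int_EV\,d\hat\mu$. The derivative for adding a point mass at $x\ge s$ is $U(x)$. The likelihood equations are therefore
$$V\,d\hat\mu=dA_m\ \text{ on }[0,\omega],\qquad U\le0\ \text{ on }[s,\omega].\tag{7}$$
Rescaling $\hat\mu$ gives $\hat\Pi(D)=1$. Hence $\|\hat\mu\|\le1/s$, and $\|\hat b\|_v$ and $\|\hat c\|_v$ are bounded.

With $d\Lambda_m:=dA_m/(s-x)$ on $[0,s)$, (7) implies
$$d\hat\mu=d\Lambda_m+\frac{U(x)}{s-x}\,d\hat\mu\quad\text{on }[0,s).\tag{8}$$
Put $\Delta(x):=(\hat\mu-\mu_0)(x,\omega]$. Almost everywhere on $[0,s]$ we have $\hat b-b=\Delta$ and $\hat c-c=\Delta-\Delta(\cdot+g)$. Where the denominators are positive,
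$$dP=\frac{d(B_m-B)-\Delta(y)dy}{\hat b},\qquad dQ=\frac{d(C_m-C)-\Delta(y)dy+\Delta(y+g)dy}{\hat c}.\tag{9}$$
Finally, for $x<x'$,
$$U(x')-U(x)=P(x,x']+Q(x,x']-Q[x-g,x'-g).\tag{10}$$

Randomness enters through four properties. Put $Z_m(y):=(\Lambda_m-\mu_0)[0,y)$ for $y\le s$. Call a deterministic sequence of empirical distributions with $A_m\{s\}=0$ *typical* if the following hold.

- **(a)** $\sup_{\|\varphi\|_v\le1}|(\Pi_m-\Pi)\varphi|=O(m^{-1/2})$.
- **(b)** $\sup_{|I|\le\delta_m}\{|(B_m-B)(I)|+|(C_m-C)(I)|\}=o(m^{-1/2})$ whenever $\delta_m\to0$.
- **(c)** $\sup|Z_m|\to0$ and $\int_0^sZ_m^2\,dy=O(m^{-1})$.
- **(d)** $\int(s-x+am^{-1/2})^{-1}dA_m(x)\le\mu_0[0,s)+O(m^{-1/2})$ for each rational $a>0$.

Let $\Pi_m^*$ be the empirical distribution of $m$ draws with replacement from the records. The next lemma is proved in Appendix D.

**Lemma 2.** *For each $\eta>0$ there are events $\Omega_m$ of probability at least $1-\eta$ such that every sequence $\Pi_m$ taken from these events is typical. The same holds for $\Pi_m^*$, under the joint law of sample and resample.*

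Consequently, a quantity that tends to zero along all typical sequences, for all choices of maximizers, tends to zero in probability.

**Theorem 1.** *Under (A1)–(A4), the following hold along every typical sequence.*

1. *$\hat b\to b$ and $\hat c\to c$ in $L^1[0,s]$, and $\|\hat\mu\|\to\|\mu_0\|$.*
2. *Let $\omega>g$. Then $\liminf\hat\mu(I)>0$ for every nonempty open interval $I$ in $(0,s)$ or in $(g,G\wedge\omega)$. Moreover, $\hat b$ and $\hat c$ are eventually bounded away from zero on $[0,s]$.*
3. *$\sup_{I\subset[0,\tau]}|(\hat\mu-\mu_0)(I)|\to0$ for each $\tau<s$.*

*In particular, $\sup_{t\le\tau}|\hat F(t)-F(t)|\to0$ in probability.*

*Proof.* Split $\ell_m=\ell'+\ell''$ with $\ell'(\mu):=\int\log\mu\{y\}\,dA_m-\int(s-x)_+d\mu$. The measure $\bar\mu:=\Lambda_m+\mu_0|_{[s,\omega]}$ maximizes $\ell'$, so $\ell''(\hat\mu)\ge\ell''(\bar\mu)$. By (c), $b_{\bar\mu}\to b$ and $c_{\bar\mu}\to c$ uniformly. Together with (a), this gives
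$$\ell''(\bar\mu)\to\int_0^s(b\log b-b+c\log c-c)\,dy.$$
By Helly's theorem, any subsequence has a further one along which $\hat b\to b^\circ$ and $\hat c\to c^\circ$ pointwise. For $\eta>0$, the functions $\log(\hat b+\eta)$ and $\log(\hat c+\eta)$ have bounded norm $\|\cdot\|_v$. So (a) yields
$$\limsup\ell''(\hat\mu)\le\int_0^s\{b\log(b^\circ+\eta)-b^\circ+c\log(c^\circ+\eta)-c^\circ\}\,dy.$$
Let $\eta\downarrow0$. Since $z\mapsto u\log z-z$ has the unique maximizer $u$, we obtain $b^\circ=b$ and $c^\circ=c$ almost everywhere. With (3) and $\hat\Pi(D)=\Pi(D)$, part 1 follows.

The monotone function $x\mapsto\hat\mu(x,\omega]$ now converges in $L^1$ on $(0,s)$ and on $(g,G)$. It therefore converges at the continuity points of its limit in these intervals. By (A1), this proves the first claim of part 2. For each $y\in[0,s]$, the set $(y,y+g)$ contains the closure of an interval $I$ of the stated kind, and $\hat c\ge\hat\mu(I)$ near $y$. Compactness and $\hat b\ge\hat c$ give the second claim.

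If $\omega\le g$, then $\hat c=\hat b$ and $\liminf\hat b(\tau)\ge b(s)$. So in all cases $\hat b$ and $\hat c$ are eventually bounded away from zero on $[0,\tau]$. By (9), (a) and part 1, $U\to0$ uniformly there. Part 3 follows from (8) and (c). ∎

Asymptotic normality needs three further lemmas, proved in Appendices A to C. The estimator may place a large mass just below $s$. The first lemma confines this effect to an interval that is negligible at the root-$m$ scale.

**Lemma 3.** *Along every typical sequence there are $\epsilon_m>0$ with $\epsilon_m=o(m^{-1/2})$ such that, for $s_m:=s-\epsilon_m$,*
$$\sup_{I\subset[0,s_m]}|(\hat\mu-\mu_0)(I)|\to0.$$
*The functions $\hat b$ and $\hat c$ are eventually bounded away from zero on $[0,s_m]$. The total variations of $P$ and $Q$ on $(s_m,s]$ are $O(\epsilon_m)$.*

Define
$$J:=[0,s]\cap[s-g,\omega-g),\qquad N:=m^{-1/2}+\sup_{[0,\omega]}|U|+\big|\|\hat\mu\|-\|\mu_0\|\big|.$$

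**Lemma 4.** *Along every typical sequence, and whenever $\delta_m\to0$,*
$$\sup_{|I|\le\delta_m}\{|P(I)|+|Q(I)|\}=o(N),\qquad\sup_{I\subset J}|Q(I)|=o(N),\qquad U(s)=o(N).$$

For a bounded measurable $k$ on $[0,\omega]$, the score in direction $k$ is
$$\sigma_k:=d\Pi_{k\mu_0}/d\Pi=(k,\ b_{k\mu_0}/b,\ c_{k\mu_0}/c).$$
Let $\mathcal T$ be the closure of the set of scores in $L^2(\Pi)$. It contains $\sigma_1=1$. The last lemma takes the place of the nonsingularity of the Fisher information.

**Lemma 5.** *(i) A function $\varphi\in L^2(\Pi)$ lies in $\mathcal T$ if and only if there is a constant $h$ such that*
$$H(y):=1_{[0,s)}(y)\Big\{h-\int_{[0,y)}\varphi_1\,d\mu_0\Big\}$$
*satisfies $b\varphi_2=H$ a.e. on $[0,s]$ and $c\varphi_3=H-H(\cdot+g)$ a.e. on $[0,s]\setminus J$.*

*(ii) The orthogonal projection of any $\varphi\in\mathcal V$ onto $\mathcal T$ has a version $\tilde\varphi$ with $K\tilde\varphi=K\varphi$ everywhere on $[0,\omega]$. There is a signed measure $\nu$ on $[0,s]$ with*
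$$d\nu=\tilde\varphi_1\,d\mu_0\text{ on }[0,s),\qquad b\tilde\varphi_2=b_\nu\text{ on }[0,s],\qquad c\tilde\varphi_3=c_\nu\text{ on }[0,s]\setminus J.$$
*Moreover $\|\tilde\varphi\|_v+\|\nu\|\le C_0\|\varphi\|_v$, where $C_0$ does not depend on $\varphi$.*

For $\varphi\in\mathcal V$ define
$$\vartheta_\varphi(F):=\int K\varphi\,dF,\qquad\kappa_\varphi:=G\alpha\,\{\tilde\varphi-\vartheta_\varphi(F)\,\tilde\iota\}.$$
For $t<s$, the choice $\varphi^t:=(1_{[0,t]}(y)/(s-y),0,0)$ gives $\vartheta_{\varphi^t}(F)=F(t)$. For $I\subset[0,s]$, the choices $(0,1_I,0)$ and $(0,1_I,-1_I)$ give the integrals of $1-F$ over $I$ and over $I+g$.

**Theorem 2.** *Assume (A1)–(A4), condition on $M=m$ and let $m\to\infty$.*

1. *The fitted distribution satisfies*
$$\sup_{\|\varphi\|_v\le1}\big|(\hat\Pi-\Pi)\varphi-(\Pi_m-\Pi)\tilde\varphi\big|=o_P(m^{-1/2}).\tag{11}$$
2. *The process $\sqrt m\{\vartheta_\varphi(\hat F)-\vartheta_\varphi(F)\}$, indexed by the unit ball of $\mathcal V$, converges weakly in the supremum norm to a centred Gaussian process with covariance $\Pi(\kappa_\varphi\kappa_{\varphi'})$. In particular, $\sqrt m(\hat F-F)$ has a Gaussian limit in $\ell^\infty[0,\tau]$ for every $\tau<s$. Unconditionally, the same holds with $\sqrt n$ in place of $\sqrt m$ and the covariance divided by $\alpha$.*
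3. *Each $\vartheta_\varphi(\hat F)$ is regular and efficient in the model of $m$ independent records with unknown $F$.*
4. *Let $\hat F^*$ be an NPMLE computed from $\Pi_m^*$. Given the data, $\sqrt m\{\vartheta_\varphi(\hat F^*)-\vartheta_\varphi(\hat F)\}$ converges weakly, in probability, to the Gaussian process with covariance $\Pi(\kappa_\varphi\kappa_{\varphi'})$.*

*Proof.* Take a typical sequence. All estimates are uniform in $\|\varphi\|_v\le1$. By (2) and Lemma 5, $(\hat\Pi-\Pi)\varphi=(\hat\Pi-\Pi)\tilde\varphi$. By (6) and (7), the difference in (11) is therefore
$$(\hat\Pi-\Pi_m)\tilde\varphi=\int_{[0,s)}\tilde\varphi_1U\,d\hat\mu-\int\tilde\varphi_2\hat b\,dP-\int\tilde\varphi_3\hat c\,dQ.\tag{12}$$

We first replace $\hat\mu,\hat b,\hat c$ by $\mu_0,b,c$. Choose $\delta_m\to0$, with $s/\delta_m$ an integer, so that $\delta_m^2$ exceeds the $L^1$ norms of $\hat b-b$ and $\hat c-c$ and the supremum in Lemma 3. Cut $[0,s]$ into cells of length $\delta_m$. For $f:=\tilde\varphi_2(\hat b-b)$, apply (5) on each cell. Lemma 4 gives
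$$\Big|\int f\,dP\Big|\le\Big\{\delta_m^{-1}\int_0^s|f|\,dy+\mathrm{TV}(f)\Big\}\sup_{|I|\le\delta_m}|P(I)|=o(N).$$
Likewise $\int\tilde\varphi_3(\hat c-c)\,dQ=o(N)$.

By (10) and Lemma 4, $U=o(N)$ on $(s_m,s)$. On $[0,s_m]$, $U$ is within $o(N)$ of a function $\bar U$ that is constant on cells and bounded by $N$. Since $\|\tilde\varphi_1\bar U\|_v=O(N/\delta_m)$, (5) yields
$$\int_{[0,s)}\tilde\varphi_1U\,d(\hat\mu-\mu_0)=o(N)+O(N\delta_m)=o(N).$$
Also $\int_J(c\tilde\varphi_3-c_\nu)\,dQ=o(N)$, by (5) and Lemma 4. Thus, up to $o(N)$ and by Fubini's theorem, (12) equals
$$\int_{[0,s)}U\,d\nu-\int b_\nu\,dP-\int c_\nu\,dQ=\int_{[0,s)}U\,d\nu-\int_{[0,s]}U\,d\nu=-\nu\{s\}U(s)=o(N).$$

It remains to bound $N$. By (a) and what was just shown,
$$W:=\sup_{\|\varphi\|_v\le1}\big\{|(\hat\Pi-\Pi)\varphi|+|(\hat\Pi-\Pi_m)\varphi|\big\}=O(m^{-1/2})+o(N).$$
By (3), $\|\hat\mu\|-\|\mu_0\|=O(W)$. For $I\subset[0,s_m]$ we have $P(I)=(\Pi_m-\hat\Pi)(0,1_I/\hat b,0)$. This is $O(W)$, because $\|1_I/\hat b\|_v$ is bounded by Lemma 3. The same holds for $Q(I)$, and $(s_m,s]$ contributes $O(\epsilon_m)$. Hence $N=O(m^{-1/2})+o(N)$, so $N=O(m^{-1/2})$. Lemma 2 now proves (11), and also (11) for the resample.

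For part 2, (2) and (3) give
$$\vartheta_\varphi(\hat F)-\vartheta_\varphi(F)=\frac{(\hat\Pi-\Pi)\{\varphi-\vartheta_\varphi(F)\iota\}}{\|\hat\mu\|}=(\Pi_m-\Pi)\kappa_\varphi+o_P(m^{-1/2}).\tag{13}$$
Here $\Pi\kappa_\varphi=0$, because projection onto $\mathcal T\ni1$ preserves means. The $\kappa_\varphi$ lie in a ball of $\mathcal V$, and a uniformly bounded class of uniformly bounded variation is Donsker (van der Vaart, 1998, Example 19.11). This proves weak convergence. The $\varphi^t$ with $t\le\tau$ are bounded in $\mathcal V$, and the unconditional statement follows from $M/n\to\alpha$.

For part 3, take $k$ bounded with $\int k\,dF=0$. Under $(1+\epsilon k)F$, a record has $\Pi$-density $(1+\epsilon\sigma_k)/(1+\epsilon\Pi\sigma_k)$. The tangent space is therefore the mean-zero part of $\mathcal T$, which contains $\kappa_\varphi$. The derivative of $\vartheta_\varphi$ along this path is
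$$\int k\,K\{\varphi-\vartheta_\varphi(F)\iota\}\,dF=G\alpha\,\Pi\big(\sigma_k\{\varphi-\vartheta_\varphi(F)\iota\}\big)=\Pi(\sigma_k\kappa_\varphi).$$
So $\kappa_\varphi$ is the efficient influence function. An estimator that is asymptotically linear in this function is regular and attains the bound of the convolution theorem (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23).

For part 4, subtract (13) from its version for the resample. The result is $(\Pi_m^*-\Pi_m)\kappa_\varphi+o_P(m^{-1/2})$. Over a bounded Donsker class, $\sqrt m(\Pi_m^*-\Pi_m)$ has conditionally, in probability, the same weak limit as $\sqrt m(\Pi_m-\Pi)$ (van der Vaart, 1998, Theorem 23.7). ∎

Neither $\hat F$ nor the bootstrap distribution involves $n$.

## 4 Examples

**The exponential distribution.** Sieg et al. define $\hat\theta_n$ by maximizing $\Pi_mu_\theta$ over a compact interval $\Theta\subset(0,\infty)$. Here
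$$u_\theta(y,l,r):=-\log\alpha_\theta-\theta y+l\log(1-e^{-\theta g})+(1-l)(1-r)\log\theta,$$
and $\alpha_\theta$ is the observation probability under $\mathrm{Exp}(\theta)$. To first order, their estimator is a functional of the NPMLE. Dots denote derivatives in $\theta$ at $\theta_0$.

**Corollary 1.** *Let $\omega=\infty$ and $F=\mathrm{Exp}(\theta_0)$, with $\theta_0$ interior to $\Theta$. Let $\check\theta$ maximize $\hat\Pi u_\theta$ over $\Theta$. Then $\check\theta-\hat\theta_n=o_P(n^{-1/2})$, and $\sqrt n(\check\theta-\theta_0)$ converges in distribution to the centred normal law with variance $1/(\alpha\Pi\dot u^2)$.*

*Proof.* The function $u_\theta$ is a combination of four fixed elements of $\mathcal V$ with smooth coefficients. The map $\theta\mapsto\Pi u_\theta$ has the unique maximizer $\theta_0$ (Sieg et al., 2025, property (e)), so both estimators are consistent. Up to a term free of $\theta$, $u_\theta$ is the log-density of a record. Hence $\Pi\dot u=0$ and $-\Pi\ddot u=\Pi\dot u^2$, which is positive because $\dot u$ has slope $-1$ in $y$. Taylor expansion gives
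$$\check\theta-\theta_0=(\hat\Pi-\Pi)\dot u/\Pi\dot u^2+o_P(m^{-1/2}),$$
and the same for $\hat\theta_n$ with $\Pi_m$. Now $\dot u$ has the form $\sigma_k$ with $k(x)=\text{const}-x$, so $\dot u\in\mathcal T$ by Lemma 5(i). Apply (11). ∎

**Units without a birthdate.** A simple competitor is the Kaplan–Meier estimator from the units born during the study. For continuous $F$ and $S:=1-F$, its asymptotic variance at the root-$n$ scale is (Breslow and Crowley, 1974)
$$G\,S(t)^2\int_0^t\frac{dF(x)}{(s-x)S(x)^2}.\tag{14}$$

**Corollary 2.** *Assume (A1)–(A4), and let $F$ be continuous, $t<s$ and $F(t)>0$. The asymptotic variance of $\sqrt n\{\hat F(t)-F(t)\}$ equals (14) if $2s\le G\le\omega$. In every other case it is strictly smaller.*

*Proof.* Put $\pi(y):=(s-y)b(y)$ and $v(y):=\int_0^{y\wedge t}dF/(S\pi)$. The Kaplan–Meier influence function is $\kappa:=S(t)(1_{[0,t]}/\pi-v,\,-v,\,0)$, and (14) is $\Pi\kappa^2/\alpha$. Integration by parts gives $K\kappa=G\alpha\{1_{[0,t]}-F(t)\}$. So $\kappa-G\alpha\{\varphi^t-F(t)\iota\}$ is orthogonal to all scores, and $\kappa_{\varphi^t}$ is the projection of $\kappa$. The variances therefore agree exactly when $\kappa\in\mathcal T$.

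The first condition of Lemma 5(i) holds with $H=-S(t)bv$ on $[0,s)$. The second requires $H=H(\cdot+g)$ a.e. on $[0,s]\setminus J$. This set is null if $2s\le G\le\omega$. If $\omega<G$, the condition fails near $s$, where $H\ne0=H(\cdot+g)$. If $G<2s$, it fails near $0$, because $H(0)=0\ne H(g)$. ∎

Van der Laan and Jewell (2003) find a similar efficiency of simple estimators in other designs.

The enterprise panel of Sieg et al. has $s=2$ and $G\ge5$, so (14) applies with $\omega=\infty$. Their estimated life expectancy moves from 3.55 to 10.86 years as $G$ varies. In contrast, the NPMLE on $[0,s)$ does not depend on $G\ge2s$, because contracting $[s,g]$ to a point leaves (4) unchanged. With exact dates, about 234,000 foundations per year and a hazard of $0.1$, (14) gives $\hat F(1)$ a standard error of about $5\cdot10^{-4}$.

**The line segment problem.** Let births form a Poisson process of rate $\lambda$ on the real line, with independent lifespans from $F$. Lives covering the whole study are now also counted, and their number is $M'$. The likelihood depends on $\lambda F$ through three quantities: its restriction to $[0,s)$, its mass on $[s,\infty)$, and $z:=\lambda\,\mathbb E(X-s)_+$. The NPMLE maximizes over the closure of their range, in which $z\ge0$ varies freely.

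**Corollary 3.** *Let $F$ be any distribution with finite mean and $\mathbb P(X\ge s)>0$. As $\lambda\to\infty$, the NPMLE from the ungrouped data is such that $\sqrt\lambda(\hat F-F)$ has a centred Gaussian limit in $\ell^\infty[0,\tau]$, for every $\tau<s$. Each $\hat F(t)$ with $t<s$ is efficient.*

*Proof.* The records of the first three types have intensity $\lambda\big((s-y)F(dy),b_F\,dy,b_F\,dy\big)$. Given their number $M=m$, they follow the model of Section 2 with $g=\omega=2s$ and lifespan $X\wedge2s$, for which (A1) holds. Let $\mu$ be $\lambda/m$ times the law of $X\wedge2s$. Up to a constant, the log-likelihood is $m\ell_m(\mu)+M'\log z-z$. The two parts are maximized separately, so Theorem 2 applies. Moreover $M/\lambda\to s+\mathbb E(X\wedge s)$ in probability.

Given $M+M'$, the records are independent and lie in $D$ with some probability $p$. By (13), the influence function is $\kappa_{\varphi^t}/p$ on $D$ and zero on the fourth type. If $p<1$, stretching the excess $(X-s)_+$ changes $p$ but not $\Pi$. The tangent space therefore contains every mean-zero element of $\mathcal T$, extended by zero. This proves efficiency. ∎

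Some limits remain. Uniform births and independence are retained, and the dates must be exact, whereas the published enterprise counts are annual. Gaps in the support of $F$ are not covered when $\omega>g$. For ages $t\ge s$, Theorem 2 concerns integrals of $F$ rather than single values. The restriction $\tau<s$ cannot be dropped in general, because (14) diverges as $t\uparrow s$ for the exponential distribution.

## Appendix A: The estimator near the study length (Lemma 3)

Put $\beta:=b(s)>0$ and $\gamma:=\inf c>0$. Choose $\epsilon_m=o(m^{-1/2})$ so that the supremum in (b), with $\delta_m=m^{-1/2}$, is $o(\epsilon_m)$. Cutting an interval into pieces of length between $\epsilon_m$ and $2\epsilon_m$ shows that
$$B_m(I)/B(I)\to1,\quad C_m(I)/C(I)\to1\qquad\text{uniformly over }I\subset[0,s],\ |I|\ge\epsilon_m.\tag{15}$$
From $U(s)\le0$, (10) and $\hat c\le\hat b$ we obtain, for $x<s$,
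$$V(x)\ge\int_{(x,s]}\frac{d(B_m+C_m)}{\hat b}-(s-x)-Q[x-g,s-g).\tag{16}$$

Fix $\eta\in(0,1)$ and let $x\in[s-\delta,s_m]$. Since $b$ is left-continuous, Theorem 1 gives $\hat b\le(1+\eta)\beta$ on $[s-\delta,s]$, for small $\delta$ and all large $m$. By (15), $(B_m+C_m)(x,s]\ge(1-\eta)(\beta+\gamma)(s-x)$.

The last term of (16) vanishes if $g\ge s$. If $g<s$, take $\delta<g\wedge(s-g)$. For $y\in[s-g-\delta,s-g)$,
$$c(y)\le\mu_0[s-g-\delta,s),\qquad\hat c(y)\ge\hat\mu[s-g,s-\delta]\to\mu_0[s-g,s-\delta].$$
As $\delta\downarrow0$, both $\mu_0$-masses tend to $\mu_0[s-g,s)>0$. With (15) it follows that $Q[x-g,s-g)\le\eta(s-x)$, for small $\delta$ and large $m$. Taking $\eta$ small, we find a $\delta>0$ such that eventually
$$\frac{V(x)}{s-x}\ge\frac{(1-\eta)(\beta+\gamma)}{(1+\eta)\beta}-1-\eta\ge\frac{\gamma}{2\beta}\qquad\text{on }[s-\delta,s_m].$$

By (7), $d\hat\mu\le(2\beta/\gamma)\,d\Lambda_m$ on this interval. For $\delta'\le\delta$, (c) then gives
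$$\limsup\hat\mu[s-\delta',s_m]\le(2\beta/\gamma)\,\mu_0[s-\delta',s),$$
which tends to zero with $\delta'$. Together with part 3 of Theorem 1, this proves the first claim. In particular $\hat\mu(s_m,\omega]\to\beta$.

If $\omega>g$, the remaining claims follow from part 2 of Theorem 1 and (15). Let $\omega\le g$. Then $\hat c=\hat b\ge\hat\mu(s_m,\omega]$ on $[0,s_m]$, which proves the second claim. Put
$$x^*:=\max\{x\le s:\hat b(x)\ge\beta/2\}.$$
Eventually $x^*>s_m$. By (15), $P$ and $Q$ have variation $O(\epsilon_m)$ on $(s_m,x^*]$.

If $x^*<s$, then $\hat\mu(x^*,\omega]\le\beta/2$, and so $\hat\mu(s_m,x^*]\ge\beta/4$ for large $m$. By (7),
$$\int_{(s_m,x^*]}V\,d\hat\mu\le\epsilon_m\Lambda_m[0,s)=O(\epsilon_m).$$
Hence some $x_0\in(s_m,x^*]$ has $-U(x_0)\le V(x_0)\le O(\epsilon_m)$. Since $g>s$, (10) gives $(P+Q)(x_0,s]=U(s)-U(x_0)\le O(\epsilon_m)$. The negative parts of $P$ and $Q$ are bounded by Lebesgue measure. So both variations on $(x_0,s]$ are $O(\epsilon_m)$ as well. ∎

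## Appendix B: Oscillation of the likelihood equations (Lemma 4)

By (9), (a), Theorem 1 and Lemma 3, $N\to0$. By (b) and Lemma 3, all atoms of $P$ and $Q$ are uniformly $o(m^{-1/2})$. Let $\delta_m\to0$.

*Step 1: short intervals.* For $y\le s$, (8) gives
$$|\hat b(y)-b(y)|\le N+|Z_m(y)|+N\int_{[0,y)}\frac{d\hat\mu(x)}{s-x}.$$
For $I\subset[0,s_m]$ with $|I|\le\delta_m$ it follows that
$$\int_I|\Delta|\,dy\le\delta_mN+\sqrt{\delta_m}\,O(m^{-1/2})+N\int_{[0,s_m]}\Big(1\wedge\frac{\delta_m}{s-x}\Big)d\hat\mu(x).$$
The last integral is at most $\sqrt{\delta_m}\|\hat\mu\|+\hat\mu[s-\sqrt{\delta_m},s_m]$, which tends to zero by Lemma 3. The interval $(s_m,s]$ contributes $O(\epsilon_m)$. Thus
$$\sup_{I\subset[0,s],\,|I|\le\delta_m}\int_I|\Delta|\,dy=o(N).\tag{17}$$
For $y\in[0,s]\setminus J$, either $y+g<s$ or $\Delta(y+g)=0$. So (9), (5), (b), (17) and Lemma 3 prove the first assertion for $P$, and for $Q$ on intervals disjoint from $J$.

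*Step 2: ages beyond $s$.* On $[s,\omega]$ the function $U$ is upper semicontinuous and nonpositive. Hence $\mathcal Z:=\{x\in[s,\omega]:U(x)=0\}$ is closed. By (7), $\hat\mu([s,\omega]\setminus\mathcal Z)=0$.

Let $s\le x<x'\le\omega$ with $(x,x')\cap\mathcal Z=\emptyset$, and put $I:=[x-g,x'-g)\cap[0,s]$. If $\omega\le g$, then $I$ is empty. Otherwise the interior of $I+g$ lies in $(g,G\wedge\omega)$ and has no $\hat\mu$-mass. Part 2 of Theorem 1 then shows that $|I|\to0$ uniformly and that $\hat c$ is bounded away from zero. By (10), (9), (5), (b) and (17), uniformly over such pairs,
$$U(x)-U(x')=Q(I)=\int_I\frac{\Delta(y+g)}{\hat c(y)}\,dy+o(N).\tag{18}$$

Now take $x\in[s,\omega]\setminus\mathcal Z$.

- If $\Delta(x)>0$, then $\hat\mu(x,\omega]>0$, so $\mathcal Z$ has a first point $x_+>x$. For $z\in(x,x_+)$ we have $\Delta(z)=\Delta(x)+\mu_0(x,z]>0$. By (18), $U(x)\ge-o(N)$.
- If $\Delta(x)\le0$, let $x_-$ be the last point of $\mathcal Z\cup\{s\}$ in $[s,x]$. For $z\in(x_-,x)$ we have $\Delta(z)=\Delta(x)-\mu_0(z,x]\le0$. By (18), $U(x)\ge U(x_-)-o(N)$.

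Therefore, uniformly in $x\in[s,\omega]$,
$$0\ge U(x)\ge U(s)-o(N),\qquad\text{and}\qquad U(x)=o(N)\ \text{ if }\mathcal Z\cap[s,x]\ne\emptyset.\tag{19}$$

*Step 3: ages just below $s$.* We show that
$$\sup_{s-\delta_m\le x\le s}|U(s)-U(x)|=o(N).\tag{20}$$
By (10) and Step 1, only $Q(x,s]$ needs a bound. If $\omega<G$, then $(x,s]$ is eventually disjoint from $J$, and Step 1 applies. If $\omega\ge G$, then $Q(x,s]$ equals $U(x+g)-U(G)$ up to two atoms. By part 2 of Theorem 1, $\mathcal Z$ eventually meets $[s,G-\delta_m]$. So (19) proves (20).

*Step 4: the value at $s$.* Suppose that $U(s)\le-2aN$ along a subsequence, for a rational $a>0$. Since (20) holds for every null sequence, there is a fixed $\delta>0$ such that eventually $U\le-aN\le-am^{-1/2}$ on $[s-\delta,s]$. Use (7) on $[s-\delta,s)$ and (8) on $[0,s-\delta)$. Together with (d), this gives
$$\hat\mu[0,s)\le\int\frac{dA_m(x)}{s-x+am^{-1/2}}+O(N)\le\mu_0[0,s)+O(N).$$
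The total masses differ by at most $N$. Hence $\hat\mu[s,\omega]\ge\mu_0[s,\omega]-O(N)$, which is eventually positive. So $\mathcal Z$ has a first point $x'$, and $x'>s$ because $U(s)<0$. As $\hat\mu[s,x')=0$, we have
$$\Delta(z)\ge(\hat\mu-\mu_0)[s,\omega]\ge-O(N)\qquad\text{for }z\in(s,x').$$
Apply (18) with $x=s$. Since $|I|\to0$, it gives $U(s)\ge-o(N)$, a contradiction.

Thus $U(s)=o(N)$, and (19) gives $\sup_{[s,\omega]}|U|=o(N)$. For $I\subset J$, the value $Q(I)$ is an increment of $U$ on $[s,\omega]$, up to two atoms. This proves the second assertion and completes the first. ∎

## Appendix C: Boundedness of the projection (Lemma 5)

(i) By the Cauchy–Schwarz inequality and Fubini's theorem,
$$\int_0^s\Big(\int_{[0,y)}|\varphi_1|\,d\mu_0\Big)^2dy\le\|\mu_0\|\int\varphi_1^2\,dA.\tag{21}$$
Since $b$ and $c$ are bounded above and away from zero, the stated conditions define a closed subspace of $L^2(\Pi)$. It contains each $\sigma_k$, with $h=\int k\,d\mu_0$, and hence it contains $\mathcal T$.

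Conversely, let $\rho\perp\mathcal T$. As $\Pi(\rho\sigma_k)=\int k\,K\rho\,d\mu_0$, we have $K\rho=0$ $\mu_0$-a.e. With $\psi:=\rho_2+\rho_3-\rho_3(\cdot-g)$ on $[0,s]$,
$$K\rho(x)=\begin{cases}(s-x)\rho_1(x)+\int_0^x\psi\,dy,&x\le s,\\[2pt] \int_0^s\psi\,dy-\int_{s-g}^{x-g}\rho_3\,dy,&x\ge s.\end{cases}\tag{22}$$
On $[s,\omega]$ this function is continuous, and it is constant if $\omega\le g$. By (A1) it vanishes there. Hence
$$\rho_3=0\text{ a.e. on }J,\qquad\int_0^s\psi\,dy=0,\qquad(s-x)\rho_1(x)=\int_x^s\psi\,dy\ \text{ for }\mu_0\text{-a.e. }x<s.\tag{23}$$
If $\varphi$ satisfies the conditions in (i), then (21), (23) and Fubini's theorem give
$$\Pi(\varphi\rho)=\int_{[0,s)}\varphi_1(x)\int_x^s\psi\,dy\,d\mu_0(x)+\int_0^sH\psi\,dy=h\int_0^s\psi\,dy=0.$$
So $\varphi\in\mathcal T$.

(ii) Let $\|\varphi\|_v\le1$. Below, "bounded" means bounded by a constant that does not depend on $\varphi$. Let $h$ and $H$ belong to the projection $\tilde\varphi$, and let $\psi$ belong to $\rho:=\tilde\varphi-\varphi$. By (i) and (23), we may choose the versions
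$$\tilde\varphi_1(x)=\varphi_1(x)+\frac1{s-x}\int_x^s\psi\,dy,\qquad\tilde\varphi_2=\frac Hb,\qquad\tilde\varphi_3=\begin{cases}\varphi_3&\text{on }J,\\ \{H-H(\cdot+g)\}/c&\text{elsewhere},\end{cases}$$
with $\tilde\varphi_1(s):=0$. Then $K\rho=0$ everywhere, by (22).

Since $\Pi\tilde\varphi^2\le1$, both $\int|\psi|\,dy$ and, by (21), $|h|$ are bounded. The nondecreasing function
$$\Phi(y):=1+|h|+\int_{[0,y)}|\tilde\varphi_1|\,d\mu_0$$
dominates $|H|$. It is integrable on $[0,s)$ by (21), and it is bounded at each fixed $y<s$ by the formula for $\tilde\varphi_1$.

For $y>s-g$ we have $H(y+g)=0$, so $|\psi(y)|$ is at most a constant multiple of $\Phi(y)$. Consequently there is a constant $C_1$ with
$$(s-x)|\tilde\varphi_1(x)|\le C_1\int_x^s\Phi\,dy\qquad\text{for }(s-g)_+<x<s.$$
Fix $x_0$ in this range with $C_1\mu_0[x_0,s)\le1/4$. For $x\in[x_0,s)$,
$$\int_x^s\Phi\,dy=(s-x)\Phi(x)+\int_{[x,s)}(s-z)|\tilde\varphi_1(z)|\,d\mu_0(z)\le(s-x)\Phi(x)+\frac14\int_x^s\Phi\,dy.$$
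It follows that $|\tilde\varphi_1|\le\frac43C_1\Phi$ on $[x_0,s)$, and then that $\Phi(y)\le\Phi(x_0)+\Phi(y)/3$. So $\Phi$ is bounded on $[0,s)$.

Therefore $H$, $\tilde\varphi_2$, $\tilde\varphi_3$ and $\psi$ have bounded norm $\|\cdot\|_v$. So has $\tilde\varphi_1$, because
$$\tilde\varphi_1(x)-\varphi_1(x)=\int_0^1\psi\big(x+u(s-x)\big)\,du\qquad(x<s).$$
Finally define $d\nu:=\tilde\varphi_1\,d\mu_0$ on $[0,s)$ and $\nu\{s\}:=H(s-)$, so that $\|\nu\|$ is bounded. Outside a countable set, $b_\nu=H$ on $[0,s]$ and $c_\nu=H-H(\cdot+g)$ on $[0,s]\setminus J$. Replace $\tilde\varphi_2$ by $b_\nu/b$, and replace $\tilde\varphi_3$ by $c_\nu/c$ outside $J$. The norms stay bounded and $K\tilde\varphi$ is unchanged. ∎

## Appendix D: Derivation of Properties (a)–(d) (Lemma 2)

The argument applies to both $\Pi_m$ and $\Pi_m^*$. Property (a) holds with $O_P$ in place of $O$, by the Donsker and bootstrap theorems quoted in the proof of Theorem 2. Since $B$ and $C$ have no atoms, the same theorems give asymptotic equicontinuity. That is, for each $j\in\mathbb N$, the supremum in (b) over $|I|\le\delta$ exceeds $m^{-1/2}/j$ with arbitrarily small probability, once $\delta$ is small and $m$ is large.

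For $f\in L^2(\Pi)$, the empirical mean of $f$ has expectation $\Pi f$ and variance at most $2\Pi f^2/m$. Hence
$$\mathbb E\int_0^sZ_m^2\,dy\le\frac2m\int_0^s\int_{[0,y)}\frac{d\mu_0(x)}{s-x}\,dy=\frac{2\mu_0[0,s)}m.$$
On $[0,s-\delta]$, $Z_m\to0$ uniformly in probability by (a). Moreover $\mathbb E\Lambda_m[s-\delta,s)=\mu_0[s-\delta,s)$, which tends to zero with $\delta$. So (c) holds in probability.

For (d), put $v_m:=\int_{[0,s)}(s-x+am^{-1/2})^{-1}d\mu_0(x)$. The left side of (d) has expectation $\mu_0[0,s)-av_mm^{-1/2}$ and variance at most $2v_m/m$. By Chebyshev's inequality, for $q>0$ it exceeds $\mu_0[0,s)+qm^{-1/2}$ with probability at most
$$\frac{2v_m}{(q+av_m)^2}\le\frac1{2aq}.$$

Thus (a)–(d) follow from countably many requirements, including one for each $j$ and one for each $a$. Choose the constants, starting index or null sequence of the $i$-th requirement so that it fails with probability at most $\eta2^{-i}$ for every $m$. Let $\Omega_m$ be the event that all requirements in force at $m$ hold and that $A_m\{s\}=0$. ∎
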